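# A Volume Law for Classical and Quantum Energy Conserving Descent on Smooth Landscapes over the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Wang, Hayden and Blanchet computed hitting times of stochastic and quantum Energy Conserving Descent (sECD and qECD) for one-dimensional double wells. We treat every smooth objective $F$ on the sphere $\mathbb S^d$, $d\ge2$, given upper bounds on its Laplacian and Hessian. The cost of reaching accuracy $\epsilon$ is governed by one number $N$, the volume of the landscape in the ECD metric. Given a guess at most $\epsilon/d$ below $\min F$, both dynamics have hitting time at most $N$, up to logarithms and a polynomial in $d$ and the Hessian bound. Here sECD has constant-rate angular noise and a bounded initial density, and qECD has the Laplace–Beltrami ordering, a uniform initial state and a suitably clipped potential. Discretized versions need no guess and stop by themselves. Up to factors of the same kind, they make $N$ classical or $\sqrt N$ quantum queries. These counts are optimal on each individual objective among algorithms that remain correct when the Laplacian bound is tripled and the Hessian bound is raised by $O(d^2)$. The main tool is a bound on effective resistance in the ECD metric that does not depend on the number, depth or arrangement of the wells.

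## 1 Introduction

**Table 1.** Results for a smooth $F:\mathbb S^d\to\mathbb R$ with $d\ge2$, scaled so that $\Delta F\le2d$ and $\|\nabla^2F\|\le L$. Here $N=N_\epsilon(F)$ is defined in (1.1), $\ell=\log(2e/\epsilon)$, and $A$ bounds the initial density. The first row needs a guess in $[\min F-\epsilon/d,\min F]$ and concerns the dynamics of Theorems 4.1 and 5.1. The last row bounds one plus the number of queries, for algorithms that are correct whenever $\Delta F\le6d$ and $\|\nabla^2F\|\le L+Cd^2$.

| | Classical | Quantum |
|---|---|---|
| Hitting time of the dynamics | $\lesssim L^2d^{5/2}\ell\,N\log(eAN)$ | $\lesssim Ld^{3/2}\ell\,N$ |
| Queries of discretized ECD | $\tilde O(L^3d^{13/2}N)$ | $\tilde O(L^2d^{15/4}\sqrt N)$ |
| Queries of any algorithm on $F$ | $\gtrsim N/(\sqrt d\,\ell)$ | $\gtrsim (N/(\sqrt d\,\ell))^{1/2}$ |

### 1.1 Background

Energy Conserving Descent (ECD) [1, 2] minimizes a function by moving a frictionless particle whose mass diverges where the objective approaches a guess of its minimum. For a potential $V$, the invariant measure has density $V^{-d/2}$ and so favors low values [2]. This says where the particle spends its time eventually. It does not say how long the particle takes to get there.

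Sun et al. [3] answered the latter question for one-dimensional double wells and introduced a quantum version of the dynamics. They found that neither version pays the exponential price that gradient methods pay to cross a barrier. They left open higher dimensions, general landscapes, exact guesses and query complexity. The question behind these is whether ECD is a good global optimizer in general, and how much is gained by quantizing it.

The closest work on the dynamics is by Benaïm and Miclo [4]. For a fixed $U$ with nondegenerate global minima, they determine the long-time behavior of the diffusion generated by $U\Delta-\beta\nabla U\cdot\nabla$ on either side of the critical value $\beta=d/2-1$. The critical generator is the Laplacian of the ECD metric, and we bound its spectral gap uniformly over landscapes. Simulated tempering has guarantees polynomial in $d$ for Gaussian-like mixtures [5]. We assume no mixture structure.

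The closest work on query complexity concerns certified Lipschitz optimization. Its cost on a given function is described by the integral of $(F-\min F+\epsilon)^{-d}$. This is due to Hansen, Jaumard and Lu [6] for $d=1$ and to Bachoc, Cesari and Gerchinovitz [7] in general; see also Zhao [8]. The upper and lower bounds in [7] differ by a factor exponential in $d$. The algorithm there is branch-and-bound [9], a method that admits a quadratic quantum speedup [10]. For smooth objectives, branch-and-bound discards regions using the *largest* curvature. In our bounds only the *average* curvature is raised to the power $d/2$.

### 1.2 Main Results and Organization

Let $\sigma$ be the uniform probability measure on $\mathbb S^d$, and write $F^*=\min F$ and $\varphi(t)=1-e^{-t}$. Scale $F$ so that $\Delta F\le2d$. For a guess $F_0$ we use the potential $\varphi(F-F_0)$, which agrees to first order with the usual choice $F-F_0$. The *ECD volume* of $F$ at accuracy $\epsilon$ is
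$$N_\epsilon(F):=\int_{\mathbb S^d}\varphi\big(\max\{F-F^*,\epsilon\}\big)^{-d/2}\,d\sigma. \tag{1.1}$$

It lies between $1$ and $\varphi(\epsilon)^{-d/2}$. For a fixed function with nondegenerate global minima it is $O(\log(1/\epsilon))$. For the $d$-dimensional version of the quartic double well of [3] it is $O(\sqrt d\,\ell)$ (Lemma 6.3). In general it can be exponential in $d$, and our lower bounds show that this cost is then unavoidable.

Section 2 defines the dynamics. The results are as follows.

- **Geometry (Section 3).** In the ECD metric, any two sets of unit volume are joined by effective resistance $O(Ld\ell)$, whatever barriers separate them.
- **Dynamics (Sections 4 and 5).** With an exact guess or a slight under-guess, sECD and a clipped form of qECD reach an $\epsilon$-minimizer in time nearly linear in $N_\epsilon(F)$.
- **Queries (Section 6).** Discretized ECD uses about $N_\epsilon(F)$ classical or $\sqrt{N_\epsilon(F)}$ quantum queries, without knowing $F^*$ or $N_\epsilon(F)$. We prove two lower bounds that match up to polynomial factors in $d$, $L$ and $\ell$. One holds on every instance, with the slack stated in Table 1. The other holds in the worst case over objectives of given volume, with no slack in the Laplacian bound.

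All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Deterministic ECD

In $\mathbb R^d$, the ECD equations $\dot\Theta=2\Pi/|\Pi|^2$ and $\dot\Pi=-\nabla V/V$ are Hamilton's equations for $\log(V|\Pi|^2)$. Their trajectories are the geodesics of the metric $|d\Theta|^2/V$, traversed at speed $2/\sqrt E$, where $E=V|\Pi|^2$. We fix the unit of time by taking $E=4$.

On the sphere with round metric $g_0$, we accordingly define ECD as the unit-speed geodesic flow of the *ECD metric*
$$g:=V^{-1}g_0.$$
Under stereographic projection this is ECD on $\mathbb R^d$ with potential $\frac14(1+|\Theta|^2)^2V$. Working on the sphere thus corresponds to quartic tails. For example, $V=1-x_1^2$ becomes the double well $\frac14|\Theta-e_1|^2|\Theta+e_1|^2$.

### 2.2 Stochastic ECD (sECD)

**Definition 2.1.** Let $X$ generate the geodesic flow on the unit tangent bundle of $g$. Let $S$ be $1/(d-1)$ times the Laplacian on each sphere of unit directions. The *sECD dynamics* is the diffusion with generator $X+S$.

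The noise rotates the momentum and conserves energy. Its angular rate is constant, as in the update rule of [2], which perturbs the normalized momentum. This differs from the continuum model in [3], where the rate is proportional to $V$.

### 2.3 Quantum ECD (qECD)

**Definition 2.2.** Let $V$ be measurable and bounded between positive constants. The *qECD Hamiltonian* $H$ is the self-adjoint operator on $L^2(V^{-d/2}\sigma)$ with quadratic form $\int|\nabla u|^2V^{1-d/2}d\sigma$. For smooth $V$ it is $-\Delta_g$.

In flat coordinates, $H$ is unitarily equivalent to $V^{d/4}\hat p\,V^{1-d/2}\,\hat p\,V^{d/4}$. This belongs to the family of symmetric orderings listed in the appendix of [3]. It is not the ordering $\hat pV\hat p$ analyzed there. We choose it because its ground state has the classical invariant measure as its position distribution.

We use the measurement protocol of [3]. The *hitting time* of a set $M$ from $\psi_0$ is
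$$\inf_{\tau>0}\frac{\tau}{\bar p(\tau)},\qquad \bar p(\tau):=\frac1\tau\int_0^\tau\|\mathbf 1_Me^{-itH}\psi_0\|^2\,dt. \tag{2.1}$$

### 2.4 Assumptions and Notations

Throughout, $d\ge2$, $L\ge1$, $\epsilon\in(0,1]$ and $\ell:=\log(2e/\epsilon)$. Unless marked otherwise, derivatives and distances refer to the round metric.

Let $\mathcal F(\Lambda,L)$ be the class of smooth $F:\mathbb S^d\to\mathbb R$ with $\Delta F\le\Lambda$ and $\|\nabla^2F\|_{\rm op}\le L$. We assume $F\in\mathcal F(2d,L)$, which is arranged by multiplying $F$, $L$ and $\epsilon$ by $2d/\Lambda$. An *$\epsilon$-minimizer* is a point $x$ with $F(x)<F^*+\epsilon$.

A classical query returns $F(x)$. A quantum query applies $|x\rangle|z\rangle\mapsto|x\rangle|z+F(x)\rangle$ or its inverse, as in [11]. Registers hold exact real numbers, and we count queries rather than gates.

The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute constants. The symbol $\tilde O$ also hides powers of $\log(edLN_\epsilon(F)/(\epsilon\eta))$, where $\eta$ is the failure probability. We write $|\nu|$ for the total mass of a measure $\nu$.

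The function $\varphi$ is concave and $1$-Lipschitz on $[0,\infty)$, and
$$\varphi(\alpha t)\ge\alpha\varphi(t)\ \ (0\le\alpha\le1),\qquad te^{-t}\le\varphi(t)\le t,\qquad\varphi(t)\ge\tfrac12\min\{t,1\}.$$
Taylor's formula along the great circle in direction $-\nabla F$ gives
$$|\nabla F|^2\le2L(F-F^*). \tag{2.2}$$

## 3 Analyzing the ECD Geometry

### 3.1 Setup and Main Result

Fix a guess $F_0\le F^*$ and a floor $\delta\ge\epsilon$. Define
$$V:=\varphi(\max\{F-F_0,\delta\}),\qquad\mu:=V^{-d/2}\sigma,\qquad\mathcal E(u):=\int V|\nabla u|^2\,d\mu. \tag{3.1}$$
Up to a common normalization, $\mu$ and $\mathcal E$ are the volume measure and Dirichlet form of the ECD metric. Note that $\mu\ge\sigma$ and $|\mu|\le N_\epsilon(F)$.

**Theorem 3.1 (Bounded resistance).** *Let $F\in\mathcal F(2d,L)$, $F_0\le F^*$ and $\delta\ge\epsilon$. For every Lipschitz function $u$, with mean $\bar u=\int u\,d\sigma$, and every measure $\nu\le\mu$,*
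$$\int(u-\bar u)^2\,d\nu\lesssim L\,(1+d\ell\,|\nu|)\,\mathcal E(u).$$

If $u=0$ on one set of unit volume and $u=1$ on another, the theorem gives $\mathcal E(u)\gtrsim1/(Ld\ell)$. This is the resistance bound. Taking $\nu=\mu$ shows that $H$ has spectral gap $\gtrsim1/(Ld\ell|\mu|)$. Slow relaxation therefore requires large volume.

### 3.2 Small Sets Are Not Traps

The proof starts from the sharp Sobolev inequality on the sphere. That inequality is conformally invariant, and the ECD metric is conformal to the round one.

**Lemma 3.2.** *Let $d\ge3$, and let $V$ be as in (3.1) or identically $1$. If $u$ is Lipschitz and $\mu(u\ne0)\le1/e$, then $\int u^2d\mu\le5L\,\mathcal E(u)$.*

The sharp constant matters. Losing any fixed factor in the Sobolev inequality would shrink the threshold $1/e$ exponentially in $d$.

To pass to large sets we raise the floor. This lowers both volume and energy, and the lemma holds at every floor. About $d\ell$ floors connect $V$ to the round sphere, and each contributes resistance $O(L)$.

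### 3.3 The Target Is Not Small

**Lemma 3.3.** *There is $m_d=c\,d^{-3/2}$ such that for all $F\in\mathcal F(2d,L)$ and $t>0$,*
$$\sigma(F<F^*+t)\ge4m_d\,\varphi(t)^{d/2}.$$
*In particular, $\mu(F<F^*+t)\ge m_d$ whenever $F^*+t\le F_0+\delta$ and $\varphi(t)\ge(1-\frac3{2d})\varphi(\delta)$.*

## 4 Analyzing Stochastic ECD

### 4.1 Setup and Main Result

The hitting time theorems assume
$$0\le F^*-F_0\le\epsilon/d,\qquad\delta=\epsilon,\qquad M:=\{F<F_0+\epsilon\}. \tag{4.1}$$
This includes the exact guess. Every point of $M$ is an $\epsilon$-minimizer, and $\mu(M)\ge m_d$ by Lemma 3.3.

**Theorem 4.1.** *Let $F\in\mathcal F(2d,L)$ and assume (4.1). Run sECD with potential $\varphi(F-F_0)$, from a uniformly random direction and a position with density at most $A$ with respect to $\sigma$. The hitting time $T$ of $M$ satisfies*
$$\mathbb E[T]\lesssim L^2d^{5/2}\ell\,N_\epsilon(F)\,\log\big(eA\,N_\epsilon(F)\big).$$

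The starting point hardly matters. A uniform start in a ball of radius $r\le1$ around any local minimum has $\log A\le d\log(C/r)$.

### 4.2 From Resistance to Hitting Time

The noise acts only on the direction, so Theorem 3.1 does not apply to sECD directly. We adapt the hypocoercivity method of Dolbeault, Mouhot and Schmeiser [12] to a process killed at rate $k(x)$. The method needs a lower bound on Ricci curvature, which in the ECD metric is independent of $\epsilon$.

**Lemma 4.2.** *Let $g$ be a smooth metric on $\mathbb S^d$ with $\mathrm{Ric}_g\ge-4dL\,g$, and let $k:\mathbb S^d\to[0,1]$ be smooth. Suppose $-\Delta_g/d+k\ge\lambda$ for some $\lambda\in(0,1]$. Then smooth solutions of $\partial_tw=(X+S-k)w$ satisfy*
$$\|w_t\|\le\sqrt3\,e^{-c\lambda t/L}\|w_0\|$$
*in $L^2$ of the unit tangent bundle.*

**Lemma 4.3.** *Under the assumptions of Theorem 4.1 there are smooth functions $\tilde V$ and $k$ with the following properties.*

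1. *Outside $M$, the functions $\tilde V$ and $\varphi(F-F_0)$ agree together with their derivatives, and $k=0$.*
2. *Everywhere, $(1-1/d)V\le\tilde V\le V$.*
3. *The metric $\tilde V^{-1}g_0$ and the function $k$ satisfy the hypotheses of Lemma 4.2 with $\lambda^{-1}\lesssim Ld^{5/2}\ell|\mu|$.*

## 5 Analyzing Quantum ECD

### 5.1 Setup and Main Result

Averaging over the measurement time isolates the ground state. This is useful only if the ground state overlaps both the initial state and the target. We arrange both by clipping the potential.

Given (3.1), a set $M$, and parameters $W\ge|\mu|$ and $\Gamma\ge0$, define
$$\hat\mu:=\mu+\Gamma\,\mu|_M+W\sigma,\qquad\hat V:=(d\hat\mu/d\sigma)^{-2/d},\qquad\hat\pi:=\hat\mu/|\hat\mu|. \tag{5.1}$$
The term $W\sigma$ caps the potential at height $W^{-2/d}$, and the term $\Gamma\mu|_M$ lowers it on the target. When $M$ is a sublevel set, $\hat V(x)$ is an explicit nondecreasing function of $F(x)$. Giving extra weight to the start and the target is an idea from quantum walk search [13, 14, 15].

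Call $\Gamma$ *balanced* if $W/2\le\Gamma\mu(M)\le W$. If $\mu(M)\ge m_d$, some power of two in $[1,W/m_d]$ is balanced.

**Theorem 5.1.** *Let $F\in\mathcal F(2d,L)$ and assume (4.1). Let $W\ge|\mu|$, for example $W=N_\epsilon(F)$, and let $\Gamma$ be balanced. Run qECD with potential $\hat V$ from the uniform superposition $\psi_0=(d\sigma/d\hat\mu)^{1/2}$. Then $\bar p(\tau)\ge1/60$ for all $\tau\ge CLd^{3/2}\ell\,W$. In particular, the hitting time of $M$ is $\lesssim Ld^{3/2}\ell\,W$.*

### 5.2 The Clipped Measure

Clipping may destroy the Laplacian bound. However, $\hat\mu$ is a combination of three measures dominated by $\mu$, and Theorem 3.1 applies to each.

**Lemma 5.2.** *In the setting of (3.1) and (5.1), suppose $|\mu|\le W$, $\Gamma\mu(M)\le W$ and $0\le\Gamma\le W/m_d$. Then $\hat\pi\ge\sigma/3$, and every Lipschitz $u$ satisfies*
$$\int(u-\bar u)^2\,d\hat\mu\lesssim Ld^{3/2}\ell\,W\,\mathcal E(u).$$
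*If $\Gamma$ is balanced, then $\hat\pi(M)\ge1/6$.*

## 6 Query Complexity Comparison

### 6.1 Upper Bounds

Our two hitting time bounds have essentially the same dependence on the volume. The quantum gain appears when we count queries, because filtering out a ground state costs only the square root of the inverse gap.

**Theorem 6.1.** *There are a classical and a quantum algorithm which take $d,L,\epsilon,\eta$ as input and have the following property. For every $F\in\mathcal F(2d,L)$, with probability at least $1-\eta$, they halt with an $\epsilon$-minimizer after*
$$\tilde O\big(L^3d^{13/2}N_\epsilon(F)\big)\qquad\text{and}\qquad\tilde O\big(L^2d^{15/4}\sqrt{N_\epsilon(F)}\big)$$
*queries, respectively.*

The algorithms do not integrate the continuous dynamics. They use the strong-noise discretization of ECD, in which the direction is refreshed at each step. From $x$, propose a uniform point in the ball of radius
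$$\rho(x):=\sqrt{V(x)/L}\,\big/\,d,$$
and accept it with half the Metropolis–Hastings probability for $\hat\mu$. The top eigenvector of the symmetrized kernel is exactly the ground state of the clipped qECD Hamiltonian. The quantum algorithm prepares it by a quantum walk [16, 17].

**Proposition 6.2.** *Assume the hypotheses of Lemma 5.2, with $M$ a sublevel set of $F$ at a known level. One can sample from $\hat\pi$, to total variation error $1/100$, with $O(R)$ classical or $O(\sqrt R)$ quantum queries, where $R=L^2d^{11/2}\ell\,W$.*

We remove the need for a guess by raising it from below, as suggested in [3]. The algorithm keeps a point $x$, a guess $F_0$, a floor $\delta$ and a volume budget $W$.

**Algorithm.** Pick any $x$. Set $F_0=F(x)-5L$, $\delta=5L+\log d$ and $W=2$. While $\delta>\epsilon$, do the following.

1. Set $h=\varphi(\delta)/(2d)$ and $M=\{F<F_0+\delta-h\}$.
2. Using samples with $\Gamma=0$, estimate $|\mu|/W$ to within $1/8$.
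3. For each power of two $\Gamma\in[1,W/m_d]$, draw samples and test whether they lie in $M$.
4. If a sample lies in $M$, replace $x$ by it. Otherwise replace $F_0$ by $F_0+h$.
5. Replace $\delta$ by $\delta-h$. Double $W$ if the estimate in step 2 exceeded $1/2$.

Finally, output $x$.

### 6.2 Lower Bounds

The hard instances hide a copy of the double well from Section 2.1. For $y\in\mathbb S^d$, let
$$q_y(x):=-\log\big(1-(1-1/d)\sin^2\mathrm{dist}(x,y)\big).$$

**Lemma 6.3.** *We have $q_y\in\mathcal F(2d,6d)$, $|\nabla q_y|^2\le4dq_y$ and $N_\epsilon(q_y)\lesssim\sqrt d\,\ell$.*

Call an algorithm *sound* on a class if, on each member, the probability that it halts with a point that is not an $\epsilon$-minimizer is at most $1/3$. Its *cost* on $F$ is the least $Q$ such that it halts within $Q$ queries with probability at least $2/3$.

**Theorem 6.4.** *In each of the following two situations,*
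$$Q+1\gtrsim\frac{W}{\sqrt d\,\ell}\ \ \text{(classical)},\qquad Q+1\gtrsim\Big(\frac{W}{\sqrt d\,\ell}\Big)^{1/2}\ \ \text{(quantum)}.$$
*This holds even if queries also return all derivatives.*

*(a) $F\in\mathcal F(2d,L)$ is arbitrary, $W=N_\epsilon(F)$, and $Q$ is the cost on $F$ of an algorithm that is sound on $\mathcal F(6d,L+Cd^2)$.*

*(b) $1<W\le\varphi(\epsilon)^{-d/2}$, and an algorithm finds an $\epsilon$-minimizer within $Q$ queries, with probability at least $2/3$, for every $F\in\mathcal F(2d,Cd^2)$ with $N_\epsilon(F)\le2W+C\sqrt d\,\ell$.*

Part (a) allows the algorithm to be tailored to $F$. As in [7], it leaves room between the regularity of the instance and that of the class. This room matters in high dimension, since tripling the Laplacian bound can multiply the volume by $3^{d/2}$. Part (b) leaves no room in the Laplacian bound. It shows that no exponential factor in $d$ can be removed from Theorem 6.1.

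**Corollary 6.5.** *Fix $d$ and $L$, and consider algorithms that are sound on $\mathcal F(6d,L+Cd^2)$. For every $F\in\mathcal F(2d,L)$, one plus the least cost on $F$ equals $N_\epsilon(F)$ classically and $\sqrt{N_\epsilon(F)}$ quantumly, up to powers of $\ell$ and constants depending on $d$ and $L$. Discretized ECD attains these costs for all such $F$ at once.*

In this sense the quantum speedup is quadratic on every landscape. The corollary does not restrict speedups on smaller classes defined by additional promises.

## 7 Future Directions

**Landscape Generalizations.** The proof uses the sharp Sobolev inequality of the sphere. It would be useful to know which other domains allow an overhead polynomial in $d$. We have also not treated over-guessing.

**Algorithmic Considerations.** We have not optimized the powers of $d$ and $L$, or analyzed gate counts and finite precision. Theorems 4.1 and 5.1 do not cover the position-dependent noise rate or the ordering $\hat pV\hat p$ of [3]. Whether those variants obey a volume law remains a separate question.

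## A Proofs of Results in Section 3

**Proof of Lemma 3.2.** Let $Y:=(1-V)\nabla F$, a Lipschitz vector field. Almost everywhere, $\nabla V$ equals either $Y$ or $0$. Hence
$$\nabla V\cdot Y=|\nabla V|^2,\qquad|Y-2\nabla V|=|Y|,$$
$$\operatorname{div}Y=(1-V)\Delta F-\nabla V\cdot\nabla F\le2d(1-V).$$
Put $Z=\max\{F-F_0,\delta\}$, so that $Z\ge F-F^*$. By (2.2),
$$|Y|^2\le2LZe^{-2Z}\le2LV. \tag{A.1}$$
In particular, $\sqrt V$ is $\sqrt L$-Lipschitz. When $V\equiv1$ we have $Y=0$, and these conclusions are trivial.

Let $p=2d/(d-2)$. The sharp Sobolev inequality on the sphere, due to Aubin and Talenti (see [18]), states that
$$\|f\|_{L^p(\sigma)}^2\le\int f^2d\sigma+\frac4{d(d-2)}\int|\nabla f|^2d\sigma.$$
Apply it to $f=uV^{-(d-2)/4}$. Writing $G=\int u^2\frac{|\nabla V|^2}{4V}d\mu$, we obtain
$$\|u\|_{L^p(\mu)}^2\le\int u^2V\,d\mu+\frac{4\,\mathcal E(u)}{d(d-2)}-\frac2d\int u\nabla u\cdot\nabla V\,d\mu+\frac{d-2}{d}\,G.$$

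The identity $\int\operatorname{div}(u^2V^{-d/2}Y)\,d\sigma=0$ gives
$$G=\frac1{2d}\int u^2\operatorname{div}Y\,d\mu+\frac1d\int u\nabla u\cdot Y\,d\mu\le\int u^2(1-V)\,d\mu+\frac1d\int u\nabla u\cdot Y\,d\mu.$$
Bound $\frac{d-2}dG$ by $G$, and write $\|u\|$ for the $L^2(\mu)$ norm. Then
$$\|u\|_{L^p(\mu)}^2\le\|u\|^2+\frac4d\,\mathcal E(u)+\frac1d\int u\nabla u\cdot(Y-2\nabla V)\,d\mu.$$
By (A.1), the last integral is at most $\sqrt{2L\mathcal E(u)}\,\|u\|\le\|u\|^2+L\mathcal E(u)$. Thus
$$\|u\|_{L^p(\mu)}^2\le\Big(1+\frac1d\Big)\|u\|^2+\frac{5L}d\,\mathcal E(u).$$

If $\mu(u\ne0)\le1/e$, Hölder's inequality gives $\|u\|_{L^p(\mu)}^2\ge e^{2/d}\|u\|^2\ge(1+2/d)\|u\|^2$. The lemma follows. ∎

**Proof of Theorem 3.1.** First let $d\ge3$. We use truncation between level sets, in the style of Maz'ya [20], with a different floor for each slice.

Put $J=\lceil d\log(1/\varphi(\delta))\rceil\le d\ell$ and $V_j=\max\{V,e^{-j/d}\}$ for $0\le j\le J$. Each $V_j$ is either identically $1$ or of the form (3.1) with a floor at least $\delta$. So Lemma 3.2 applies to its measure $\mu_j$ and form $\mathcal E_j$. Moreover,
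$$\mu_0=\sigma,\qquad\mu_J=\mu,\qquad\mu_j\le\mu_{j+1}\le\sqrt e\,\mu_j,\qquad\mathcal E_j\le\mathcal E.$$
The last inequality holds because $V^{1-d/2}$ is nonincreasing in $V$.

Let $s_j=\inf\{s:\mu_j(u>s)\le1/e\}$. Then $s_0\le\dots\le s_J$ and
$$\mu_j(u>s_j)\le1/e\le\mu_j(u\ge s_j).$$
For $j<J$, let $u_j=\min\{(u-s_j)_+,\,s_{j+1}-s_j\}$. It is nonzero on a set of $\mu_j$-measure at most $1/e$. It equals $s_{j+1}-s_j$ on $\{u\ge s_{j+1}\}$, which has $\mu_j$-measure at least $e^{-3/2}$. By Lemma 3.2,
$$(s_{j+1}-s_j)^2\le5e^{3/2}L\,\mathcal E(u_j).$$
Almost everywhere, $\nabla u_j=\mathbf 1_{\{s_j<u<s_{j+1}\}}\nabla u$, so $\sum_j\mathcal E(u_j)\le\mathcal E(u)$. Cauchy–Schwarz gives $(s_J-s_0)^2\lesssim LJ\,\mathcal E(u)$.

The Poincaré inequality on the round sphere gives
$$(s_0-\bar u)_+^2/e\le\int(u-\bar u)^2d\sigma\le\mathcal E(u)/d.$$
Lemma 3.2 also gives $\int(u-s_J)_+^2d\mu\le5L\mathcal E(u)$. Therefore
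$$\int(u-\bar u)_+^2\,d\nu\le2|\nu|\,(s_J-\bar u)_+^2+2\int(u-s_J)_+^2\,d\mu\lesssim L(1+d\ell|\nu|)\,\mathcal E(u).$$
Adding the same bound for $-u$ proves the theorem for $d\ge3$.

For $d=2$ we have $\mathcal E(u)=\int|\nabla u|^2d\sigma$ and $\nu\le e^\ell\sigma$. For nonconstant $u$, Moser's inequality on $\mathbb S^2$ [19] states that $w=(u-\bar u)^2/\mathcal E(u)$ satisfies $\int e^wd\sigma\le C$. Since $w\le\ell+e^{w-\ell}$, we get $\int w\,d\nu\le\ell|\nu|+C$. ∎

**Proof of Lemma 3.3.** Let $\theta$ be the distance from a global minimizer and put $s=\sin^2\theta$. Direct computation gives
$$\Delta s=2d-2(d+1)s,\qquad|\nabla s|^2=4s(1-s),\qquad\|\nabla^2s\|_{\rm op}\le2. \tag{A.2}$$
Hence $\psi=1-\frac{d+1}ds$ satisfies $\Delta\psi=-2(d+1)\psi$.

The function $f=e^{-(F-F^*)}$ satisfies $\Delta f=f(|\nabla F|^2-\Delta F)\ge-2(d+1)f$. Its average $h(\theta)$ over geodesic spheres satisfies the same inequality. On the interval starting at $0$ where $\psi>0$,
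$$\big(\sin^{d-1}\theta\,(h'\psi-h\psi')\big)'=\sin^{d-1}\theta\,(\psi\Delta h-h\Delta\psi)\ge0.$$
So $h/\psi$ is nondecreasing there, and $h\ge\psi$. In other words, the spherical average of $\varphi(F-F^*)$ is at most $\frac{d+1}d\sin^2\theta$.

Choose $\theta_0<\pi/2$ with $\sin^2\theta_0=\frac{d-1}{d+1}\varphi(t)$. On the ball of radius $\theta_0$, the average of $\varphi(F-F^*)$ is at most $(1-1/d)\varphi(t)$. By Markov's inequality, $F<F^*+t$ on at least a fraction $1/d$ of this ball.

Under $\sigma$, the angle $\theta$ has density $\kappa_d\sin^{d-1}\theta$ with $\kappa_d\asymp\sqrt d$. The ball therefore has measure at least
$$\frac{\kappa_d}d\sin^d\theta_0\ge\frac{\kappa_d}{3d}\varphi(t)^{d/2}.$$
This proves the first claim. For the second, note that $V=\varphi(\delta)$ on the set in question and that $(1-\frac3{2d})^{d/2}\ge\frac14$. ∎

## B Proofs of Results in Section 4

**Proof of Lemma 4.2.** Let $P$ denote averaging over the direction $v$. The operator $X$ is skew-symmetric. For a function $\phi$ of position alone, $X\phi=d\phi(v)$ and $X^2\phi=\nabla_g^2\phi(v,v)$. Hence
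$$PX\phi=0,\qquad SX\phi=-X\phi,\qquad PX^2\phi=\Delta_g\phi/d.$$
Also $\langle Sw,w\rangle\le-\|w-Pw\|^2$.

Write $a=Pw$, $b=w-a$, $B=-\Delta_g/d+k$ and $\phi=B^{-1}a$. Put $D^2=\|b\|^2+\|\sqrt k\,a\|^2$. Then
$$\tfrac12\partial_t\|w\|^2\le-D^2,\qquad\|X\phi\|^2+\|\sqrt k\,\phi\|^2=\langle B\phi,\phi\rangle\le\|a\|^2/\lambda. \tag{B.1}$$

We need two more estimates. First, $B\dot\phi=PXb-ka$, so
$$\langle B\dot\phi,\dot\phi\rangle=-\langle b,X\dot\phi\rangle-\langle ka,\dot\phi\rangle\le D\,\langle B\dot\phi,\dot\phi\rangle^{1/2}.$$
This gives $\|X\dot\phi\|\le D$.

Second, the variance of a quadratic form at a uniform unit vector is at most $2/d^2$ times its squared Hilbert–Schmidt norm. By the integrated Bochner formula and (B.1),
$$\|(1-P)X^2\phi\|^2\le\frac2{d^2}\big(\|\Delta_g\phi\|^2+4dL\|\nabla_g\phi\|^2\big)=2\|k\phi-a\|^2+8L\|X\phi\|^2\lesssim\frac L\lambda\|a\|^2.$$

Now differentiate the cross term:
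$$\partial_t\langle X\phi,w\rangle=\langle X\dot\phi,b\rangle+\|a\|^2-\langle k\phi,a\rangle-\langle(1-P)X^2\phi,b\rangle-\langle X\phi,(1+k)b\rangle.$$
The estimates above bound the right side from below by
$$\|a\|^2-D^2-C\sqrt{L/\lambda}\,\|a\|D\ \ge\ \tfrac12\|a\|^2-C_1(L/\lambda)D^2,$$
for an absolute constant $C_1\ge1$.

Let $\gamma=\lambda/(2C_1L)$ and $\Phi=\frac12\|w\|^2-\gamma\langle X\phi,w\rangle$. By (B.1),
$$|\gamma\langle X\phi,w\rangle|\le\gamma\lambda^{-1/2}\|a\|\|b\|\le\tfrac14\|w\|^2,$$
so $\frac14\|w\|^2\le\Phi\le\frac34\|w\|^2$. Finally,
$$\dot\Phi\le-\tfrac12D^2-\tfrac\gamma2\|a\|^2\le-\tfrac\gamma2\|w\|^2\le-\tfrac{2\gamma}3\Phi.$$
Grönwall's inequality completes the proof. ∎

**Proof of Lemma 4.3.** Let $\chi$ be the convolution of $\max\{t,(1-1/d)\epsilon\}$ with a smooth even probability density supported in $[-\epsilon/d,\epsilon/d]$. Then $\chi$ is convex, $0\le\chi'\le1$, $\chi(t)=t$ for $t\ge\epsilon$, and
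$$\max\{t,(1-1/d)\epsilon\}\le\chi(t)\le\max\{t,\epsilon\}.$$
Set $\tilde V=\varphi(\chi(F-F_0))$. Let $k$ be a smooth function of $F$ with values in $[0,1]$, equal to $1$ where $F\le F_0+(1-\frac1{2d})\epsilon$ and to $0$ outside $M$. Properties 1 and 2 follow. The measure and form of $\tilde V$ satisfy $\mu\le\tilde\mu\le2\mu$ and $\mathcal E\le\tilde{\mathcal E}$.

*Curvature.* Abbreviate $\chi(F-F_0)$ by $\chi$, and let $r=\tilde V^{1/2}$. By (2.2), $|\nabla F|^2\le2L\chi$. Hence $|\nabla r|^2\le L/2$, and
$$\nabla^2\tilde V=e^{-\chi}\big(\chi'\nabla^2F+(\chi''-\chi'^2)\nabla F\otimes\nabla F\big)\ge-Le^{-\chi}(1+2\chi)\,g_0\ge-2L\,g_0.$$
It follows that $r\nabla^2r=\frac12\nabla^2\tilde V-\nabla r\otimes\nabla r\ge-\frac32L\,g_0$. The conformal change formula for $g=r^{-2}g_0$ now gives
$$\mathrm{Ric}_g=(d-1)g_0+(d-2)\frac{\nabla^2r}r+\Big(\frac{\Delta r}r-(d-1)\frac{|\nabla r|^2}{r^2}\Big)g_0\ge-4dL\,g.$$

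*Coercivity.* The set $\{k=1\}$ contains $\{F<F^*+(1-\frac3{2d})\epsilon\}$. By Lemma 3.3, it carries a measure $\nu\le\mu$ of mass exactly $m_d$. For smooth $u$, Theorem 3.1 gives
$$\bar u^2\le\frac2{m_d}\Big(\int u^2d\nu+\int(u-\bar u)^2d\nu\Big)\lesssim d^{3/2}\int ku^2d\mu+Ld^{3/2}\ell\,\mathcal E(u).$$
Applying Theorem 3.1 again, now to $\mu$, we obtain
$$\int u^2d\tilde\mu\le4|\mu|\bar u^2+4\int(u-\bar u)^2d\mu\lesssim Ld^{5/2}\ell|\mu|\Big(\frac{\tilde{\mathcal E}(u)}d+\int ku^2d\tilde\mu\Big).$$
This is property 3. ∎

**Proof of Theorem 4.1.** The processes with potentials $\varphi(F-F_0)$ and $\tilde V$ coincide until time $T$, so we may use $\tilde V$. Let
$$w_t(x,v)=\mathbb E_{(x,v)}\exp\Big(-\int_0^tk(x_s)\,ds\Big).$$
The coefficients are smooth and the state space is compact. So $w$ is the smooth solution of $\partial_tw=(X+S-k)w$ with $w_0=1$. Since $k=0$ outside $M$, we have $\mathbb P_{(x,v)}(T>t)\le w_t(x,v)$.

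As $\sigma\le\tilde\mu$, the initial law has density at most $A$ with respect to $\tilde\mu$. That density therefore has $L^2(\tilde\mu)$ norm at most $\sqrt A$. By Cauchy–Schwarz and Lemmas 4.2 and 4.3,
$$\mathbb P(T>t)\le\min\big\{1,\ \sqrt{6A|\mu|}\,e^{-c\lambda t/L}\big\}.$$
Integrate over $t$ and use $|\mu|\le N_\epsilon(F)$. ∎

## C Proofs of Results in Section 5

**Proof of Lemma 5.2.** We have $|\hat\mu|\le3W$, which gives both claims about $\hat\pi$. Apply Theorem 3.1 to $\mu$, $\mu|_M$ and $\sigma$, and add the results with weights $1$, $\Gamma$ and $W$. The resulting constant is $\lesssim L(\Gamma+d\ell W)\lesssim Ld^{3/2}\ell W$. ∎

**Proof of Theorem 5.1.** Since $\mu(M)\ge m_d$ and $\Gamma$ is balanced, Lemma 5.2 applies. As $\hat V\le V$ and $d\ge2$, the quadratic form of $H$ dominates $\mathcal E$. Lipschitz functions are dense in its form domain. Hence $H$ has ground state $\phi_0=|\hat\mu|^{-1/2}$, with eigenvalue $0$, and spectral gap $\lambda\gtrsim1/(Ld^{3/2}\ell W)$. Lemma 5.2 also gives
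$$\langle\phi_0,\psi_0\rangle=\int(d\hat\pi/d\sigma)^{1/2}d\sigma\ge3^{-1/2},\qquad\|\mathbf 1_M\phi_0\|^2=\hat\pi(M)\ge1/6.$$

Let $\bar\psi=\frac1\tau\int_0^\tau e^{-itH}\psi_0\,dt$. By the spectral theorem, $\bar\psi$ is within distance $2/(\lambda\tau)$ of $\langle\phi_0,\psi_0\rangle\phi_0$. For $\tau\ge20/\lambda$, Jensen's inequality gives
$$\bar p(\tau)\ge\|\mathbf 1_M\bar\psi\|^2\ge\big(18^{-1/2}-1/10\big)^2>1/60.\qquad∎$$

## D Proofs of Results in Section 6

**Proof of Proposition 6.2.** Let $\mathsf P$ be the chain described in Section 6.1. It is lazy and reversible for $\hat\mu$. We first show that its spectral gap is $\gtrsim1/R$.

Let $v(t)$ be the $\sigma$-measure of a ball of radius $t$. The ratio $v(t)/t^d$ is nonincreasing. Put $s(x)=\frac d{d+1}\rho(x)$, and for $u\in L^2$ define
$$m(x)^2=\frac1{v(s(x))}\int_{B(x,s(x))}(u(y)-u(x))^2\,d\sigma(y),\qquad\mathcal D(u)=\int m^2\,d\mu.$$

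*Step 1: the chain dominates $\mathcal D$.* By (A.1), which holds for all $d\ge2$, the function $\rho$ is $1/d$-Lipschitz. If $\mathrm{dist}(x,y)<s(x)$, then
$$s(x)\le\rho(y)\le\tfrac{d+2}{d+1}\rho(x)=\tfrac{d+2}ds(x).$$
So each of $x,y$ can be proposed from the other. The flow between them has density
$$\frac12\min_{z\in\{x,y\}}\frac{\hat V(z)^{-d/2}}{v(\rho(z))}\ge\frac{V(x)^{-d/2}}{2e^3\,v(s(x))}$$
with respect to $\sigma\otimes\sigma$. Therefore $\langle u,(1-\mathsf P)u\rangle_{\hat\mu}\ge\mathcal D(u)/(4e^3)$.

*Step 2: smoothing.* Define
$$w(x,y)=\min\{s(x)/d,\ (s(x)-\mathrm{dist}(x,y))_+\},$$
$$Z(x)=\int w(x,y)\,d\sigma(y),\qquad\tilde u(x)=\frac1{Z(x)}\int w(x,y)u(y)\,d\sigma(y).$$
Then $Z\ge\frac sd\,v((1-1/d)s)\ge s\,v(s)/(4d)$, so $w/Z\le4/v(s)$. Jensen's inequality gives $|\tilde u-u|\le2m$.

The function $w$ is $2$-Lipschitz in $x$ and vanishes when $\mathrm{dist}(x,y)\ge s(x)$. Thus $\tilde u$ is Lipschitz, and almost everywhere
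$$|\nabla\tilde u(x)|=\frac1Z\Big|\int\nabla_xw\,\big(u(y)-\tilde u(x)\big)\,d\sigma(y)\Big|\le\frac{8d}{s(x)}\cdot3m(x).$$
Since $V/s^2=L(d+1)^2$, we get $\mathcal E(\tilde u)\lesssim Ld^4\,\mathcal D(u)$.

Apply Lemma 5.2 to $\tilde u$, and use $\hat\mu\le(1+\Gamma+W)\mu$ for the difference $u-\tilde u$. With $z=\int\tilde u\,d\sigma$,
$$\int(u-z)^2d\hat\mu\lesssim d^{3/2}W\,\mathcal D(u)+Ld^{3/2}\ell W\,\mathcal E(\tilde u)\lesssim R\,\mathcal D(u).$$
With Step 1, the gap is at least $\lambda:=c/R$.

*Step 3: classical sampling.* Start from $\sigma$. Since $\sigma\le3\hat\pi$, the total variation error after $n$ steps is at most $\sqrt3(1-\lambda)^n$. Each step makes one query, so $O(R)$ queries suffice.

*Step 4: quantum sampling.* Let $K(x,y)$ be the proposal density and $a(x,y)$ the acceptance probability. Following [16, 17], define an isometry from $L^2(\sigma)$ to $L^2(\sigma\otimes\sigma)\otimes\mathbb C^2$ by
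$$(\mathsf J\psi)(x,y)=\psi(x)\sqrt{K(x,y)}\,\big(\sqrt{1-a(x,y)}\,|0\rangle+\sqrt{a(x,y)}\,|1\rangle\big).$$
It costs $O(1)$ queries, to compute and uncompute $F(x)$ and $F(y)$. Let $\mathsf S$ swap $x$ and $y$ when the qubit is $1$.

Write $f=d\hat\pi/d\sigma$. Detailed balance gives $\mathsf J^*\mathsf S\mathsf J=f^{1/2}\mathsf Pf^{-1/2}$. This operator fixes $f^{1/2}$, and the rest of its spectrum lies in $[0,1-\lambda]$.

Quantum singular value transformation [21] block-encodes a real polynomial of such an operator with $O(n)$ uses of $\mathsf J$, $\mathsf J^*$ and $\mathsf S$, provided the polynomial has degree $n$, has definite parity, and is bounded by $1$ on $[-1,1]$. We take
$$T_n\big(z/(1-\lambda)\big)\big/\,T_n\big(1/(1-\lambda)\big),$$
where $T_n$ is the Chebyshev polynomial. It equals $1$ at $z=1$ and has modulus at most $2e^{-cn\sqrt\lambda}$ on $[0,1-\lambda]$.

Apply it to the constant function, whose overlap with $f^{1/2}$ is at least $3^{-1/2}$. Postselection succeeds with probability at least $1/3$. For $n=O(\sqrt R)$, the resulting state is within $1/200$ of $f^{1/2}$. A constant number of attempts, followed by a position measurement, gives the sample. ∎

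**Proof of Theorem 6.1.** Each round lowers $\delta$ by at least $\min\{\delta,1\}/(4d)$. So there are $r\lesssim d(L+\log d+\ell)$ rounds. In steps 2 and 3, draw $C\log(r/\eta)$ samples for each value of $\Gamma$. We claim that, except with probability $\eta/r$ per round, the following conditions are preserved:
$$F_0\le F^*,\qquad F(x)<F_0+\delta,\qquad|\mu|\le W\le6|\mu|. \tag{D.1}$$
They hold initially, because $F(x)-F^*\le L\pi^2/2<5L$ and $1\le|\mu|\le(1-1/d)^{-d/2}\le2$.

*The estimate.* For $\Gamma=0$, the function $W\hat V^{d/2}$ takes values in $[0,1]$ and has $\hat\pi$-mean $W/(W+|\mu|)\ge1/2$. By Proposition 6.2 and Hoeffding's inequality, the sample mean is within $1/40$ of this, except with probability $\eta/(2r)$. This determines $|\mu|/W$ to within $1/8$.

*The guess.* Suppose $F^*\le F_0+h$. Then $M\supseteq\{F<F^*+\delta-2h\}$, and $\varphi(\delta-2h)\ge(1-1/d)\varphi(\delta)$. Lemma 3.3 gives $\mu(M)\ge m_d$, so one of the values $\Gamma$ in step 3 is balanced. For that value, each sample lies in $M$ with probability at least $1/6-1/100$. A point of $M$ is therefore found, except with probability $\eta/(2r)$.

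Consequently $F_0$ is raised only when $F^*>F_0+h$. Other values of $\Gamma$ do no harm, because the samplers have a fixed query budget and membership in $M$ is checked. Both branches of step 4, followed by step 5, preserve $F(x)<F_0+\delta$.

*The budget.* The new potential $V'$ satisfies $V\ge V'\ge V-h\ge(1-\frac1{2d})V$. Hence $|\mu|\le|\mu'|\le\frac43|\mu|$. If $W$ is doubled, then $|\mu|\ge\frac38W$, so $|\mu'|\le2W\le6|\mu'|$. Otherwise $|\mu|\le\frac58W$, so $|\mu'|\le W\le6|\mu'|$. This proves the claim.

At termination $\delta\le\epsilon$, so (D.1) shows that $x$ is an $\epsilon$-minimizer. During every round, $W\le6|\mu|\le6N_\epsilon(F)$. The algorithm draws $\tilde O(dL)$ samples in total, and Proposition 6.2 gives the query counts. ∎

**Proof of Lemma 6.3.** Let $\theta=\mathrm{dist}(\cdot,y)$, $s=\sin^2\theta$, $\alpha=1-1/d$ and $w=1-\alpha s$. Then $q_y=-\log w$ and $w\ge\max\{1/d,1-s\}$. By (A.2), $|\nabla s|^2\le4sw$, and so
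$$\Delta q_y=\frac{\alpha\Delta s}w+\frac{\alpha^2|\nabla s|^2}{w^2}\le\frac\alpha w\big(2d-2(d+1)s+4s\big)=2d\alpha.$$
Similarly, $\|\nabla^2q_y\|_{\rm op}\le6/w\le6d$ and $|\nabla q_y|^2\le4d\alpha s\le4dq_y$. Since $\varphi(q_y)=\alpha s$ and $\alpha^{-d/2}\le2$,
$$N_\epsilon(q_y)\le2\kappa_d\int_0^\pi\frac{d\theta}{\max\{\sin\theta,\sqrt{\varphi(\epsilon)}\}}\lesssim\sqrt d\,\ell.\qquad∎$$

**Proof of Theorem 6.4.** *Hidden wells.* Let $\chi$ be the convolution of $t_+$ with a smooth even probability density that is supported in $[-1/d,1/d]$ and bounded by $Cd$. For $U\ge\epsilon$, define
$$b_{y,U}:=-U\chi(1-q_y/U).$$
This function has minimum $-U$, attained at $y$, and vanishes outside $\{q_y\le(1+1/d)U\}$. Its Hessian is
$$\chi'\nabla^2q_y-\chi''\,\nabla q_y\otimes\nabla q_y/U.$$
We have $0\le\chi'\le1$ and $0\le\chi''\le Cd$, and $q_y\le2U$ wherever $\chi''\ne0$. By Lemma 6.3, $b_{y,U}\in\mathcal F(2d,Cd^2)$.

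Now let $U(y)\ge\epsilon$ be a continuous function with $\int\varphi(U)^{-d/2}d\sigma=W$. Draw $y$ with density $\varphi(U)^{-d/2}/W$, and let $B_y=\{q_y\le(1+1/d)U(y)\}$. If $x\in B_y$, then
$$\max\{q_x(y),\epsilon\}\le(1+1/d)U(y).$$
Hence, for every $x$,
$$\mathbb P_y(x\in B_y)\le\frac{\sqrt e\,N_\epsilon(q_x)}W\le p:=\frac{C\sqrt d\,\ell}W. \tag{D.2}$$
We may assume $p\le1$, since otherwise the theorem is trivial.

*Indistinguishability.* Suppose $F_y=F$ outside the closed set $B_y$, and stop an algorithm after $Q$ queries. Let $\beta$ be the average over $y$ of the total variation distance between its outcomes on $F$ and on $F_y$.

Classically, the two runs agree until a query lands in $B_y$, so $\beta\le Qp$. Quantumly, we use the hybrid argument [22]. Defer all measurements, and let $\psi_t$ be the state before the $t$-th query to $F$. Let $\Pi_y$ project the query register onto $B_y$. The final states differ in norm by at most $2\sum_t\|\Pi_y\psi_t\|$. By (D.2), $\mathbb E_y\|\Pi_y\psi_t\|^2\le p$, so $\beta\le2Q\sqrt p$.

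In both cases it suffices to prove $\beta+p\ge1/3$.

*(a)* Take $U(y)=\max\{F(y)-F^*,\epsilon\}$ and $F_y=F+2b_{y,U(y)}$. Then $F_y\in\mathcal F(6d,L+Cd^2)$ and $F_y(y)\le F^*-\epsilon$. Outside $B_y$ we have $F_y\ge F^*$, so every $\epsilon$-minimizer of $F_y$ lies in $B_y$.

On $F$, the algorithm halts within $Q$ queries with an output outside $B_y$ with probability at least $2/3-p$, averaged over $y$. On $F_y$, the same event has average probability at least $2/3-p-\beta$, and it is an error. Soundness gives $\beta+p\ge1/3$.

*(b)* Take the constant $U\ge\epsilon$ with $\varphi(U)^{-d/2}=W$. Let $F\equiv0$ and $F_y=b_{y,U}$. Since $\chi(t)\le\max\{t,1/d\}$,
$$F_y-\min F_y\ge\min\{q_y,(1-1/d)U\}.$$
Thus $N_\epsilon(F_y)\le N_\epsilon(q_y)+2W$, and $F_y$ belongs to the stated class. Its $\epsilon$-minimizers lie in $B_y$. So the output lies in $B_y$ with probability at least $2/3$ on $F_y$, but with average probability at most $p$ on $F$. Hence $\beta+p\ge2/3$. ∎

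**Proof of Corollary 6.5.** The lower bounds are Theorem 6.4(a). For the upper bounds, run the algorithms of Theorem 6.1 on $F/3$, with accuracy $\epsilon/3$, Hessian bound $L+Cd^2$ and $\eta=1/3$. They are then sound on $\mathcal F(6d,L+Cd^2)$. Concavity of $\varphi$ gives $N_{\epsilon/3}(F/3)\le3^{d/2}N_\epsilon(F)$, and $\log N_\epsilon(F)\le d\ell$ controls the hidden logarithms. ∎
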